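# Optimal Generalization Guarantee for Simple Regularization Methods on Noisily Labeled Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Li and Yu showed that two simple regularization methods let a wide neural network generalize to clean data after training on noisy labels. In the neural tangent kernel (NTK) regime both methods compute kernel ridge regression, and their guarantee gives classification error $O(n^{-1/4})$ when the clean labels have bounded kernel complexity. This paper shows that the same predictor has error $O(\log n/n)$. Our main theorem is a data-dependent bound in which their complexity term is squared and their noise term becomes exponentially small in the regularization strength. For binary labels given by a function of bounded kernel norm, the resulting sample complexity is optimal among all algorithms, up to a universal constant, jointly in the norm, the noise rate, the accuracy and the confidence. The multi-class bound has no explicit dependence on the number of classes, and similar guarantees hold for early stopping. The main technical step is a high-probability risk bound for ridge regression with no logarithmic factor in $n$.

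## 1 Introduction

An over-parameterized network can memorize every wrong label in its training set. With mild regularization, however, its error on clean test data is often far below the fraction of corrupted labels. Hu, Li and Yu (2020), henceforth HLY, explained this for wide networks and two methods:

1. **RDI** penalizes the squared distance of the parameters from initialization.
2. **AUX** gives each training example a trainable offset, which is dropped at test time.

In the NTK regime, both lead to kernel ridge regression with a ridge parameter $\lambda^2$. Let $H$ be the kernel matrix, $\mathbf y$ the clean labels and $\sigma$ the noise level. The main theorem of HLY bounds the clean test loss by roughly

$$\lambda\sqrt{\frac{\mathbf y^\top H^{-1}\mathbf y}{n}}+\frac{\sigma}{\lambda}.$$

The second term forces $\lambda$ to grow polynomially in $n$, which in turn inflates the first.

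A classifier is not harmed by small errors in its real-valued output. We therefore bound the part of the error that exceeds a tolerance $\tau$. At $\tau=0$ our theorem recovers the bound above up to a constant. At a constant tolerance it bounds the classification error by a constant times

$$\frac{\lambda^2\,\mathbf y^\top (H+\lambda^2I)^{-1}\mathbf y+(1+\sigma^2)\log(2/\delta)}{n}+e^{-\Omega(\lambda^2/\sigma^2)}$$

with probability $1-\delta$. A logarithmic $\lambda^2$ is now enough.

To compare with earlier results, suppose that the clean labels are the values of a function of kernel norm at most $B$. For a fixed flip probability and confidence, the following sample sizes give clean error $\alpha$.

| Result | Method | Samples |
|---|---|---|
| HLY | RDI, AUX | $O(B^2/\alpha^4)$ |
| Mourtada and Rosasco (2022), with Markov's inequality | ridge regression | $O(B^2/\alpha^2)$ |
| Diakonikolas et al. (2023); Kontonis et al. (2023) | efficient margin learners | $\tilde O(B^2/\alpha^2)$ |
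| Via Massart and Nédélec (2006) | not known to be efficient | $\tilde O(B^2/\alpha)$ |
| This paper | RDI, AUX, early stopping | $\Theta(B^2\log(1/\alpha)/\alpha)$ |

The third and fourth rows hold under the weaker assumption of margin $1/B$; see Section 2. The last row is tight for all algorithms, and Theorem 5.1 also determines the dependence on the noise rate and the confidence. As in HLY, the theorems concern the linearized network. We assume that the kernel is bounded and make no assumption on its spectrum.

## 2 Related Work

The NTK was introduced by Jacot et al. (2018), and Arora et al. (2019) used $\mathbf y^\top H^{-1}\mathbf y$ to bound the test error without noise. For noisy data, T. Hu et al. (2021) derived nonparametric regression rates from the eigenvalue decay of the NTK. Early stopping was analyzed by Li et al. (2020) for clustered data, and by Boncoraglio and Zdeborová (2026) in a high-dimensional limit.

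For ridge regression, leave-one-out arguments give bounds without logarithms in expectation (Zhang, 2003; Mourtada and Rosasco, 2022). Uniform convergence gives high-probability bounds with logarithms (Srebro et al., 2010), and a logarithm is unavoidable in uniform margin bounds (Grønlund et al., 2020; Larsen and Schalburg, 2025). Nguyen-Cung and Nguyen (2026) removed the logarithm from uniform stability bounds. In our regime one example can move a prediction by order $1/\log n$ or more, so uniform stability does not give a rate near $1/n$. Aden-Ali et al. (2023) turn leave-one-out bounds into high-probability bounds by aggregating many predictors. Like them, we pair a forward and a reverse martingale, but we leave the predictor unchanged. The reweighting that makes this possible adapts the volume sampling of Dereziński and Warmuth (2018).

It is known that classification error can decay much faster than regression error (Koltchinskii and Beznosova, 2005; Pillaud-Vivien et al., 2018; Vigogna et al., 2022). The exponential rates in these works have constants that depend on the input distribution, and Theorem 5.1 shows that they cannot be uniform. The idea of using concentration of the fitted noise at a test point also appears in selective sampling (Cesa-Bianchi et al., 2009). Our treatment of the noise further uses the Gaussian PAC-Bayes argument of McAllester (2003).

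For general margin halfspaces with flipped labels, Diakonikolas et al. (2023) gave statistical query evidence that efficient learners need a quadratic dependence on $1/\alpha$. Our results do not conflict with this. The complexity measure of HLY asks that the clean labels be fitted in squared loss, which is stronger than separating them.

## 3 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{u,0\}$. The letters $C,C_1,c_0,c_1$ denote positive universal constants, which may differ between statements. A random variable $\varepsilon$ is $\sigma$-subgaussian if $\mathbb E e^{u\varepsilon}\le e^{\sigma^2u^2/2}$ for all real $u$; this implies that it has mean zero. The truncated squared loss with tolerance $\tau\ge0$ is

$$\psi_\tau(u)=\min\{1,(|u|-\tau)_+^2\}.$$

The triangle inequality gives

$$\psi_{\tau+\tau'}(u+u')\le2\psi_\tau(u)+2\psi_{\tau'}(u').\tag{1}$$

### 3.1 Setting: Three Models of Label Noise

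In each model the learner receives $n$ i.i.d. noisy examples and is tested on the clean distribution $\mathcal D$.

**Additive noise.** A pair $(x,y)\sim\mathcal D$ with $y\in\mathbb R$ is observed as $(x,\tilde y)$, where $\tilde y=y+\varepsilon$. Given $(x,y)$, the noise $\varepsilon$ is $\sigma$-subgaussian. Its law may depend on $(x,y)$.

**Binary classification.** Here $y\in\{\pm1\}$, and $\tilde y=-y$ with probability $p\in[0,\frac12)$, independently of $(x,y)$. Define

$$J=(1-2p)\log\frac{1-p}{p}\in(0,\infty].$$

This is the Kullback–Leibler divergence between the noisy labels of the two classes.

**Multi-class classification.** A class $c\in[K]$ is observed as $\tilde c=c'$ with probability $p_{c',c}$, independently of $x$. Let $\mathbf p_c$ be the $c$-th column of the matrix $P=(p_{c',c})$. We assume $\mathsf{gap}=\min_{c\ne c'}(p_{c,c}-p_{c',c})>0$. The training target is the one-hot vector $\mathbf e_{\tilde c}$.

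### 3.2 Recap of the Regularization Methods

In the NTK regime, a network with zero initial output is modeled by $x\mapsto\langle w,\phi(x)\rangle$. Here $w$ is the displacement of the parameters and $\phi(x)$ is the gradient at initialization. We allow any measurable $\phi$ with values in $\mathcal H=\mathbb R^N$ or $\mathcal H=\ell^2$, which includes infinite width. Put $k(x,x')=\langle\phi(x),\phi(x')\rangle$ and $H=(k(x_i,x_j))_{i,j\in[n]}$.

The objectives of RDI and AUX are, respectively,

$$\frac12\sum_i(\langle w,\phi(x_i)\rangle-\tilde y_i)^2+\frac{\lambda^2}2\|w\|^2,\qquad \frac12\sum_i(\langle w,\phi(x_i)\rangle+\lambda b_i-\tilde y_i)^2.$$

By Theorem 4.1 of HLY, gradient descent from zero on either objective, with learning rate at most $1/(\|H\|+\lambda^2)$, converges to the predictor

$$f^*(x)=(k(x,x_1),\dots,k(x,x_n))\,(H+\lambda^2I)^{-1}\tilde{\mathbf y}.\tag{2}$$

With $K$ outputs, each output $f^{(h)}$ is given by (2) applied to the $h$-th coordinate of the targets.

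**We assume throughout that $k(x,x)\le1$ and $\lambda\ge1$.** HLY assume $\operatorname{tr}H=O(n)$. If their condition holds almost surely, then $k(x,x)=O(1)$ almost surely, and dividing $k$ and $\lambda^2$ by the same constant does not change $f^*$. At a fixed noise level, their bound tends to zero only if $\lambda\to\infty$.

Our complexity measure is

$$V_\lambda(\mathbf y)=\lambda^2\mathbf y^\top(H+\lambda^2I)^{-1}\mathbf y=\min_w\Big\{\sum_i(\langle w,\phi(x_i)\rangle-y_i)^2+\lambda^2\|w\|^2\Big\}.\tag{3}$$

It is at most $\lambda^2\mathbf y^\top H^{-1}\mathbf y$ when $H$ is invertible. It is also small when the clean labels can only be fitted approximately.

## 4 Generalization Guarantee with a Fast Rate

We first treat additive noise, and then deduce the results for classification and early stopping. The proofs are in Appendix A.

**Theorem 4.1 (Additive label noise).** *Fix $\sigma>0$, $\tau\ge0$ and $\delta\in(0,1)$. In the additive noise model, with probability at least $1-\delta$,*

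$$\mathbb E_{(x,y)\sim\mathcal D}\,\psi_\tau(f^*(x)-y)\le C\left(\frac{V_\lambda(\mathbf y)+(1+\sigma^2)\log(2/\delta)}{n}+\frac{\sigma^2}{\lambda^2}\exp\Big(-\frac{c_0\lambda^2\tau^2}{\sigma^2}\Big)\right).$$

**Remark 4.1.** Theorem 5.1 of HLY concerns 1-Lipschitz losses $\ell$ with values in $[0,1]$ and $\ell(y,y)=0$. Such a loss satisfies $\ell(u,y)^2\le\psi_0(u-y)$. Taking $\tau=0$ and using Jensen's inequality gives

$$\mathbb E\,\ell(f^*(x),y)=O\left(\lambda\sqrt{\frac{\mathbf y^\top H^{-1}\mathbf y}{n}}+\frac\sigma\lambda+(1+\sigma)\sqrt{\frac{\log(2/\delta)}n}\right).$$

This is their bound up to a constant factor, without its $\sqrt{\log n/n}$ term.

The main ingredient is the noiseless case, which we state separately.

**Theorem 4.2 (Clean labels).** *Let $\mathcal D$ be any distribution with real labels, and let $f_0$ be the predictor (2) trained on $\mathbf y$. With probability at least $1-\delta$,*

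$$\mathbb E_{(x,y)\sim\mathcal D}\min\{1,(f_0(x)-y)^2\}\le900\,\frac{V_\lambda(\mathbf y)+\log(2/\delta)}n.$$

*Proof sketch of Theorems 4.1 and 4.2.* We visit the examples in order and change each weight from $1$ to a random value in $\{0,1,2\}$, with probabilities proportional to a determinant. The weighted ridge predictors then form a martingale. If examples with large residuals are skipped, its variance is bounded at every test point, so the risk of each intermediate predictor controls the risk of $f_0$. Read in reverse order, the examples that received weight $0$ act as test points for these predictors.

For Theorem 4.1, we split the noise vector into two parts. The fit to the first part rarely exceeds the tolerance. The second part has norm $O(\sigma\sqrt{\log(2/\delta)})$, which is small enough for a uniform bound. ∎

**Theorem 4.3 (Binary classification).** *In the binary model, with probability at least $1-\delta$,*

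$$\Pr_{(x,y)\sim\mathcal D}\Big[yf^*(x)\le\frac{1-2p}2\Big]\le C\left(\frac{V_\lambda(\mathbf y)+(1+1/J)\log(2/\delta)}n+e^{-c_0\lambda^2J}\right).$$

**Remark 4.2.** For fixed $p$ and $\delta$, if $\mathbf y^\top H^{-1}\mathbf y=O(1)$, then a suitable $\lambda^2=\Theta(\log n)$ gives error $O(\log n/n)$. Because the left side has a margin, the same bound holds for the classification error of any network that is uniformly within $(1-2p)/2$ of $f^*$.

**Theorem 4.4 (Multi-class classification).** *In the multi-class model, let $\mathbf q^{(h)}=(p_{h,c_i}-1/K)_{i\in[n]}$, where $c_i$ are the clean classes. With probability at least $1-\delta$,*

$$\Pr_{(x,c)\sim\mathcal D}\Big[f^{(c)}(x)\le\max_{h\ne c}f^{(h)}(x)\Big]\le C\left(\frac{\sum_{h=1}^KV_\lambda(\mathbf q^{(h)})+\log(2/\delta)}{n\,\mathsf{gap}^2}+e^{-c_0\lambda^2\mathsf{gap}^2}\right).$$

The corresponding noise term in HLY is $K/(\lambda\,\mathsf{gap})$, and their confidence term also grows linearly in $K$.

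**Theorem 4.5 (Early stopping).** *Run $T$ steps of gradient descent from zero on $\frac12\sum_i(\langle w,\phi(x_i)\rangle-\tilde y_i)^2$ with learning rate $\eta\le1/n$, and set $\lambda^2=1/(\eta T)$. The resulting predictor satisfies Theorem 4.1 whenever $\sigma\ge1$. It satisfies Theorem 4.3 with $J$ replaced by $\min\{J,2\}$, and Theorem 4.4 as stated.*

## 5 Optimality of the Guarantee

Call a binary distribution *$B$-realizable* if $y=\langle w,\phi(x)\rangle$ almost surely for some $w$ with $\|w\|\le B$. In that case $V_\lambda(\mathbf y)\le\lambda^2B^2$ by (3).

Our lower bound uses the normalized NTK of an infinitely wide two-layer ReLU network on the unit sphere of $\mathbb R^d$ (Bietti and Mairal, 2019):

$$k(x,x')=\frac{2u(\pi-\arccos u)+\sqrt{1-u^2}}{2\pi},\qquad u=\langle x,x'\rangle.\tag{4}$$

**Theorem 5.1 (Optimal sample complexity).** *Let $B^2\ge12$, $0<\alpha\le10^{-3}$, $0<\delta\le1/8$ and $0\le p<1/2$. Define*

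$$n^*=\frac1\alpha\left(B^2+\log\frac1\delta+\frac{B^2\log(1/\alpha)+\log(1/\delta)}J\right).$$

*(i) Let $\lambda^2=1+C_1\log(1/\alpha)/J$ and $n\ge Cn^*$. For every kernel with $k(x,x)\le1$ and every $B$-realizable distribution, $\operatorname{sgn}f^*$ has clean error at most $\alpha$ with probability at least $1-\delta$.*

*(ii) For the kernel (4) with $d\ge B^2/\alpha$, any algorithm that has this guarantee for every $B$-realizable distribution needs $n\ge c_0n^*$. This holds even if the algorithm is randomized and knows $p$.*

The proof is in Appendix B. The choice of $\lambda$ depends on neither $B$ nor $\delta$. By Theorem 4.5, early stopping is also optimal when $p$ is bounded away from zero.

## 6 Conclusion

In the NTK regime, RDI and AUX learn labels of bounded kernel norm from the fewest noisy examples possible in the worst case, up to a constant factor. We have not determined the optimal dependence on the transition matrix in the multi-class problem, or whether early stopping remains optimal as $p\to0$. Networks that leave the NTK regime are not covered by this analysis.

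## A Missing Proofs in Section 4

We use three known inequalities.

- **(F1)** (Donsker–Varadhan.) For probability measures $R,Q$ and bounded $\Gamma$, $\ \mathbb E_R\Gamma\le\mathrm{KL}(R\|Q)+\log\mathbb E_Qe^\Gamma$.
- **(F2)** (Maurey, 1991.) If $g$ is standard Gaussian in $\mathbb R^n$ and $\mathcal C$ is closed, then $\mathbb E\exp(\operatorname{dist}(g,\mathcal C)^2/4)\le1/\Pr[g\in\mathcal C]$.
- **(F3)** (Kearns and Saul, 1998; Berend and Kontorovich, 2013.) If $b\sim\mathrm{Bernoulli}(p)$ with $0<p<\frac12$, then $\mathbb Ee^{u(b-p)}\le\exp\big(\frac{(1-2p)u^2}{4\log((1-p)/p)}\big)$ for all real $u$.

### A.1 Proof of Theorem 4.2

Write $z_i=(x_i,y_i)$, $S=(z_1,\dots,z_n)$, $V=V_\lambda(\mathbf y)$ and $L(f)=\mathbb E_{\mathcal D}\psi_0(f(x)-y)$. Let $\varphi=\phi/\lambda$ and $\varphi_i=\varphi(x_i)$, so that $\|\varphi(x)\|\le1$. For weights $\omega\in\{0,1,2\}^n$, define

$$A(\omega)=I+\sum_i\omega_i\varphi_i\varphi_i^\top,\qquad w(\omega)=A(\omega)^{-1}\sum_i\omega_iy_i\varphi_i.$$

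The vector $w(\omega)$ minimizes $\sum_i\omega_i(\langle w,\varphi_i\rangle-y_i)^2+\|w\|^2$. For $\omega=\mathbf 1$ the minimum is $V$. Determinants are taken on any finite-dimensional subspace containing all the $\varphi_i$; the choice does not affect them.

For $0\le j\le n$, put

$$\omega^j=(\omega_1,\dots,\omega_j,1,\dots,1),\qquad A_j=A(\omega^j),\qquad f_j(x)=\langle w(\omega^j),\varphi(x)\rangle.$$

Then $f_0$ is the predictor in the theorem. Given $S$, the quantities

$$h_j=\varphi_j^\top A_{j-1}^{-1}\varphi_j,\qquad r_j=f_{j-1}(x_j)-y_j,\qquad b_j(x)=\varphi(x)^\top A_{j-1}^{-1}\varphi_j$$

depend only on $\omega_1,\dots,\omega_{j-1}$. Since $A_{j-1}\succeq I+\varphi_j\varphi_j^\top$, we have $0\le h_j\le1/2$.

Let $\xi_j=\omega_j-1$ and $\zeta_j=\xi_j/(1+\xi_jh_j)$. The rank-one update formulas give

$$\begin{aligned}\det A_j&=(1+\xi_jh_j)\det A_{j-1},\\ A_j^{-1}&=A_{j-1}^{-1}-\zeta_jA_{j-1}^{-1}\varphi_j\varphi_j^\top A_{j-1}^{-1},\\ f_j(x)&=f_{j-1}(x)-\zeta_jr_jb_j(x).\end{aligned}\tag{5}$$

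Given $S$, we define two laws for $\omega$ by drawing its coordinates in order.

- Under $Q_S$, the variable $\xi_j$ takes the value $\xi\in\{-1,0,1\}$ with conditional probability $(1+\xi h_j)/3$.
- Under $R_S$, step $j$ is *active* if $|r_j|\le1$, and then $\xi_j$ is drawn in the same way. Otherwise the step is *frozen* and $\xi_j=0$.

By the first line of (5),

$$Q_S(\omega)=3^{-n}\,\frac{\det A(\omega)}{\det A(\mathbf 1)}.\tag{6}$$

We prove one lemma about each law.

**Lemma A.1.** *For every $S$, the following hold under $R_S$.*

*(i) $\mathbb E\sum_jr_j^2\le3V$. In particular, the expected number of frozen steps is at most $3V$.*

*(ii) For every $x$, the sequence $(f_j(x))_j$ is a martingale, and $\mathbb E\sum_j(f_j(x)-f_{j-1}(x))^2\le1$.*

*(iii) $\mathrm{KL}(R_S\|Q_S)\le4V$.*

*Proof.* Let $\mathbb E_{j-1}$ denote expectation given $\omega_1,\dots,\omega_{j-1}$. At an active step,

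$$\mathbb E_{j-1}\zeta_j=0,\qquad\mathbb E_{j-1}\zeta_j^2=\frac2{3(1-h_j^2)}\le1,\qquad\mathbb E_{j-1}\frac{\omega_j}{(1+\xi_jh_j)^2}=\frac13+\frac2{3(1+h_j)}\ge\frac79.$$

At a frozen step the three expectations are $0$, $0$ and $1$. By (5), both $A_j^{-1}$ and $f_j(x)$ are therefore martingales.

Fix $j$. Let $(m_i)_{i=0}^n$ be either of the martingales $m_i=f_i(x_j)-y_j$ and $m_i=\varphi(x)^\top A_i^{-1}\varphi_j$. In both cases (5) gives $m_j=m_{j-1}/(1+\xi_jh_j)$. Jensen's inequality, conditioned on $\omega_1,\dots,\omega_j$, yields

$$\mathbb E[\omega_jm_n^2]\ge\mathbb E[\omega_jm_j^2]\ge\tfrac79\,\mathbb E\,m_{j-1}^2.\tag{7}$$

For the first martingale, $m_{j-1}=r_j$. The optimality of $w(\omega)$ and the bound $\omega_j\le2$ give

$$\sum_j\omega_j(f_n(x_j)-y_j)^2\le\sum_j\omega_j(f_0(x_j)-y_j)^2+\|w(\mathbf 1)\|^2\le2V.$$

Summing (7) over $j$ gives $\mathbb E\sum_jr_j^2\le\frac{18}7V$, which proves (i).

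For the second martingale, $m_{j-1}=b_j(x)$. Since $(a-1)/a^2\le1/4$ for $a\ge1$,

$$\sum_j\omega_j(\varphi(x)^\top A_n^{-1}\varphi_j)^2=\varphi(x)^\top A_n^{-1}(A_n-I)A_n^{-1}\varphi(x)\le\tfrac14.$$

Summing (7) gives $\mathbb E\sum_jb_j(x)^2\le1$. At an active step $|r_j|\le1$, and at a frozen step $\zeta_j=0$. Hence $\mathbb E_{j-1}(f_j(x)-f_{j-1}(x))^2\le b_j(x)^2$ at every step, which proves (ii).

Finally, $Q_S$ always gives $\xi_j=0$ conditional probability $1/3$. So $\mathrm{KL}(R_S\|Q_S)$ equals $\log3$ times the expected number of frozen steps, and (iii) follows from (i). ∎

**Lemma A.2.** *Let $Z=\{j:\omega_j=0\}$ and*

$$\Gamma(S,\omega)=\sum_{j\in Z}\Big(\tfrac14L(f_j)-\psi_0(f_j(x_j)-y_j)\Big).$$

*Then $\mathbb E_{S\sim\mathcal D^n}\,\mathbb E_{\omega\sim Q_S}\,e^\Gamma\le1$.*

*Proof.* Work under the joint law of $(S,\omega)$ and condition on $\omega$. Let $j\in Z$. The numerator of (6) does not involve $z_j$. The denominator equals $(1+\varphi_j^\top M^{-1}\varphi_j)\det M$, where $M=I+\sum_{i\ne j}\varphi_i\varphi_i^\top\succeq I$.

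Given all other examples, the density of $z_j$ with respect to $\mathcal D$ is thus proportional to a function with values in $[1/2,1]$. The normalized density is at least $1/2$. By averaging, the same lower bound holds given the smaller $\sigma$-field

$$\mathcal G_j=\sigma(z_i:\ i>j\text{ or }i\notin Z).$$

The predictor $f_j$ is $\mathcal G_j$-measurable, because all remaining examples have weight zero in $\omega^j$. Using $e^{-u}\le1-u/2$ on $[0,1]$, we get

$$\mathbb E\big[e^{-\psi_0(f_j(x_j)-y_j)}\mid\mathcal G_j\big]\le1-\tfrac14L(f_j)\le e^{-L(f_j)/4}.$$

The summands of $\Gamma$ with index greater than $j$ are also $\mathcal G_j$-measurable. We can therefore remove the summands one at a time, in increasing order of $j$, without decreasing the expectation of the exponential. ∎

*Proof of Theorem 4.2.* By Lemma A.2 and Markov's inequality, with probability at least $1-\delta$ the sample satisfies $\mathbb E_{Q_S}e^\Gamma\le1/\delta$. Fix such a sample. All expectations over $\omega$ below are under $R_S$.

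We first bound the risks of the intermediate predictors. At an active step, $j\in Z$ has conditional probability $(1-h_j)/3$, and in that case $f_j(x_j)-y_j=r_j/(1-h_j)$. Hence

$$\mathbb E\sum_{j\in Z}\psi_0(f_j(x_j)-y_j)\le\mathbb E\sum_j\frac{r_j^2}{3(1-h_j)}\le2V.$$

Together with (F1) and Lemma A.1(iii), this gives

$$\mathbb E\sum_{j\in Z}L(f_j)\le24V+4\log(1/\delta).\tag{8}$$

Next we compare these risks with $L(f_0)$. Fix $(x,y)$ and $j$, and put $U=f_j(x)-y$ and $u=f_0(x)-y$. Lemma A.1(ii) gives $\mathbb EU=u$ and $\mathbb EU^2\le u^2+1$. By Cauchy–Schwarz,

$$u^2\le(\mathbb E|U|)^2\le\mathbb E\min\{1,U^2\}\cdot\mathbb E\max\{1,U^2\}\le(2+u^2)\,\mathbb E\psi_0(U).$$

Since $u^2/(2+u^2)\ge\psi_0(u)/3$, integrating over $\mathcal D$ shows that $\mathbb EL(f_j)\ge L(f_0)/3$ for every $j$.

At an active step, $j\in Z$ has conditional probability at least $1/6$. At a frozen step we use $L\le1$. Therefore

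$$\frac n3L(f_0)\le\mathbb E\sum_{j=1}^nL(f_{j-1})\le3V+6\,\mathbb E\sum_{j\in Z}L(f_{j-1})\le3V+12\,\mathbb E\sum_{j\in Z}L(f_j)+12.$$

The last step uses Lemma A.1(ii) and the bound $L(f_{j-1})\le2L(f_j)+2\mathbb E_x(f_j(x)-f_{j-1}(x))^2$, which follows from (1). Substituting (8) gives

$$nL(f_0)\le873V+144\log(1/\delta)+36,$$

which implies the theorem. ∎

### A.2 Proof of Theorem 4.1

For $s>0$, put $\mu(s,\tau)=s^2e^{-\tau^2/(2s^2)}$. A centered Gaussian $G$ of variance at most $s^2$ satisfies

$$\mathbb E(|G|-\tau)_+^2\le\frac{2s^2}{\sqrt{2\pi}}\int_0^\infty z^2e^{-(z+\tau/s)^2/2}\,dz\le\mu(s,\tau).\tag{9}$$

We need three lemmas. The first follows the PAC-Bayes method of McAllester (2003), and the second is a standard comparison.

**Lemma A.3.** *Fix $s>0$, $\tau\ge0$ and a distribution of $(x,y)$. With probability at least $1-\delta$ over $n$ i.i.d. examples, every $w\in\mathcal H$ satisfies*

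$$\mathbb E\,\psi_{2\tau}(\langle w,\phi(x)\rangle-y)\le\frac{8\sum_i(\langle w,\phi(x_i)\rangle-y_i)^2+2\|w\|^2/s^2+4\log(1/\delta)}n+10\mu(s,\tau).$$

*Proof.* Under $P_w$, let $G$ have independent coordinates $G_m\sim N(w_m,s^2)$. Put $G(x)=\sum_mG_m\phi_m(x)$, with value $0$ if the series diverges. For each $x$, the difference $G(x)-\langle w,\phi(x)\rangle$ is a centered Gaussian of variance at most $s^2$. Also $\mathrm{KL}(P_w\|P_0)=\|w\|^2/(2s^2)$.

Let $\ell(G)=\mathbb E_{x,y}\psi_\tau(G(x)-y)$ and $\hat\ell(G)=\sum_i\psi_\tau(G(x_i)-y_i)$. For fixed $G$, the inequality $e^{-u}\le1-u/2$ on $[0,1]$ gives $\mathbb E_Se^{n\ell/2-\hat\ell}\le1$. So with probability at least $1-\delta$ we have $\mathbb E_{P_0}e^{n\ell/2-\hat\ell}\le1/\delta$. On this event, (F1) gives, for all $w$,

$$\frac n2\,\mathbb E_{P_w}\ell\le\mathbb E_{P_w}\hat\ell+\frac{\|w\|^2}{2s^2}+\log\frac1\delta.$$

By (1) and (9),

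$$\mathbb E_{P_w}\hat\ell\le2\sum_i(\langle w,\phi(x_i)\rangle-y_i)^2+2n\mu(s,\tau),\qquad\mathbb E\psi_{2\tau}(\langle w,\phi(x)\rangle-y)\le2\,\mathbb E_{P_w}\ell+2\mu(s,\tau).$$

The three inequalities together give the claim. ∎

**Lemma A.4.** *Let $\boldsymbol\varepsilon\in\mathbb R^n$ have independent $\sigma$-subgaussian coordinates, and let $g$ be standard Gaussian. Then $\mathbb EF(\boldsymbol\varepsilon)\le\mathbb EF(3\sigma g)$ for every convex $F:\mathbb R^n\to[0,\infty)$.*

*Proof.* By scaling and replacing one coordinate at a time, it is enough to treat $n=1$ and $\sigma=1$. For $a\ge0$, use $t_+\le e^{ut-1}/u$ with $u=a+1$. This gives

$$\mathbb E(\pm\varepsilon-a)_+\le e^{u^2/2-ua-1}\le e^{-a^2/2}.$$

Since $(z+a/3)^2\le\frac98z^2+a^2$,

$$\mathbb E(\pm3g-a)_+=\frac3{\sqrt{2\pi}}\int_0^\infty ze^{-(z+a/3)^2/2}\,dz\ge\frac8{3\sqrt{2\pi}}e^{-a^2/2}\ge e^{-a^2/2}.$$

Every convex function on $\mathbb R$ is an affine function plus a nonnegative mixture of the functions $t\mapsto(\pm t-a)_+$ with $a\ge0$. Both variables have mean zero, so the claim follows. ∎

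Let $W:\mathbb R^n\to\mathcal H$ be a linear map determined by the training inputs, and write $F_v(x)=\langle Wv,\phi(x)\rangle$. Suppose that for all $v\in\mathbb R^n$,

$$\|Wv\|\le\|v\|/\lambda\qquad\text{and}\qquad\sum_iF_v(x_i)^2\le\|v\|^2.\tag{10}$$

**Lemma A.5.** *In the additive noise model, let $\boldsymbol\varepsilon=\tilde{\mathbf y}-\mathbf y$. Under (10), with probability at least $1-2\delta$,*

$$\mathbb E_x\psi_{3\tau}(F_{\boldsymbol\varepsilon}(x))\le\frac{(576\sigma^2+24)\log(2/\delta)}n+24\,\mu(3\sigma/\lambda,\tau).$$

*Proof.* Put $s=3\sigma/\lambda$ and $\mu=\mu(s,\tau)$. Condition on the clean sample, so that the coordinates of $\boldsymbol\varepsilon$ are independent and $\sigma$-subgaussian. The set

$$\mathcal C=\{u\in\mathbb R^n:\ \mathbb E_x(|F_u(x)|-\tau)_+^2\le2\mu\}$$

is closed and convex. For each $x$, the variable $F_{3\sigma g}(x)$ is a centered Gaussian of variance at most $s^2$, by (10). So (9) and Markov's inequality give $\Pr[3\sigma g\in\mathcal C]\ge1/2$.

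The function $u\mapsto\exp(\operatorname{dist}(u,\mathcal C)^2/(36\sigma^2))$ is convex. By Lemma A.4 and (F2), its expectation at $\boldsymbol\varepsilon$ is at most $2$. Hence, with probability at least $1-\delta$,

$$\boldsymbol\varepsilon=u+v\quad\text{with}\quad u\in\mathcal C,\quad\|v\|^2\le36\sigma^2\log(2/\delta).$$

Now apply Lemma A.3 to the distribution of $(x,0)$. It holds for all $w$ at once, so we may take $w=Wv$. By (10), outside a further event of probability $\delta$,

$$\mathbb E_x\psi_{2\tau}(F_v(x))\le\frac{(288\sigma^2+12)\log(2/\delta)}n+10\mu.$$

Since $u\in\mathcal C$, we also have $\mathbb E_x\psi_\tau(F_u(x))\le2\mu$. The claim follows from (1). ∎

*Proof of Theorem 4.1.* Let $\Phi$ have rows $\phi(x_i)$, and take $W=\Phi^\top(H+\lambda^2I)^{-1}$. Condition (10) holds because $t/(t+\lambda^2)^2\le\lambda^{-2}$ and $t/(t+\lambda^2)\le1$ for $t\ge0$. By linearity, $f^*=f_0+F_{\boldsymbol\varepsilon}$. So (1) gives

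$$\psi_\tau(f^*(x)-y)\le2\psi_0(f_0(x)-y)+2\psi_\tau(F_{\boldsymbol\varepsilon}(x)).$$

Apply Theorem 4.2 with confidence parameter $\delta/3$, and Lemma A.5 with $\delta/3$ and $\tau/3$. This proves the theorem with $c_0=1/162$. ∎

We record the form needed for classification. With probability at least $1-\delta$,

$$\Pr_{\mathcal D}\big[|f^*(x)-y|\ge\tfrac12\big]\le C_1\left(\frac{V_\lambda(\mathbf y)+(1+\sigma^2)\log(2/\delta)}n+e^{-c_1\lambda^2/\sigma^2}\right).\tag{11}$$

For $\sigma\le\lambda$, this follows from Theorem 4.1 with $\tau=1/4$, because $\psi_{1/4}(u)\ge1/16$ when $|u|\ge1/2$. For $\sigma>\lambda$, it is trivial once $C_1\ge e^{c_1}$.

### A.3 Proof of Theorem 4.3

For $p=0$ the result follows from Theorem 4.2 and Markov's inequality. Otherwise write $\tilde y=y(1-2b)$ with $b\sim\mathrm{Bernoulli}(p)$. Then

$$\frac{\tilde y}{1-2p}=y+\varepsilon,\qquad\varepsilon=-\frac{2y(b-p)}{1-2p}.$$

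By (F3), $\mathbb E[e^{u\varepsilon}\mid x,y]\le e^{u^2/J}$, so we may take $\sigma^2=2/J$. The predictor trained on the rescaled labels is $f^*/(1-2p)$. If $yf^*(x)\le(1-2p)/2$, then $|f^*(x)/(1-2p)-y|\ge1/2$. Now apply (11). ∎

### A.4 Proof of Theorem 4.4

We reduce to one output by a random projection. Let $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$ and $\mathbf f=(f^{(h)})_{h\in[K]}$. For $\chi\in\{\pm1\}^K$, define scalar labels

$$y^\chi=\frac{\langle\chi,\Pi\mathbf p_c\rangle}{\mathsf{gap}},\qquad\tilde y^\chi=\frac{\langle\chi,\Pi\mathbf e_{\tilde c}\rangle}{\mathsf{gap}}.$$

Given $(x,c)$, their difference has mean zero and lies in an interval of length $2/\mathsf{gap}$. By Hoeffding's lemma it is $\sigma$-subgaussian with $\sigma=1/\mathsf{gap}\ge1$. By averaging, the same is true given $(x,y^\chi)$.

By linearity, the error of the predictor trained on these labels is $\langle\chi,\Delta\rangle$, where $\Delta=\Pi(\mathbf f(x)-\mathbf p_c)/\mathsf{gap}$. Put $E_\chi=\Pr_{\mathcal D}[|\langle\chi,\Delta\rangle|\ge1/2]$, and let $\chi$ be uniform.

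Suppose $f^{(h)}(x)\ge f^{(c)}(x)$ for some $h\ne c$. Then $\Delta_h-\Delta_c\ge1$, so $|\Delta_h|+|\Delta_c|\ge1$. Given the other signs, at least one of the four choices of $(\chi_h,\chi_c)$ makes $|\langle\chi,\Delta\rangle|\ge1$. The probability in the theorem is therefore at most $4\,\mathbb E_\chi E_\chi$.

Define

$$U_\chi=\frac n{1+\sigma^2}\Big(\frac{E_\chi}{C_1}-\frac{V_\lambda(\mathbf y^\chi)}n-e^{-c_1\lambda^2/\sigma^2}\Big)_+.$$

For each $\chi$, (11) gives $\Pr[U_\chi>u]\le2e^{-u}$ for all $u>0$, and hence $\mathbb Ee^{U_\chi/2}\le3$. By Jensen's inequality, $\mathbb E\exp(\mathbb E_\chi U_\chi/2)\le3$. So with probability at least $1-\delta$ we have $\mathbb E_\chi U_\chi\le2\log(3/\delta)$.

Finally, $\mathbf y^\chi=\sum_h\chi_h\mathbf q^{(h)}/\mathsf{gap}$ and $V_\lambda$ is a quadratic form. Thus $\mathbb E_\chi V_\lambda(\mathbf y^\chi)=\sum_hV_\lambda(\mathbf q^{(h)})/\mathsf{gap}^2$, and the theorem follows. ∎

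### A.5 Proof of Theorem 4.5

After $T$ steps the parameter is $W\tilde{\mathbf y}$, where

$$W=\Phi^\top q(H),\qquad q(t)=\eta\sum_{j=0}^{T-1}(1-\eta t)^j.$$

The eigenvalues of $H$ lie in $[0,n]$. On this interval $0\le q(t)\le\lambda^{-2}$ and $0\le tq(t)\le1$. These bounds imply (10), so Lemma A.5 applies. Moreover,

$$tq(t)^2\le q(t)\le\frac2{t+\lambda^2},\qquad(1-tq(t))^2\le(1-\eta t)^T\le e^{-t/\lambda^2}\le\frac{\lambda^2}{t+\lambda^2}.$$

Hence $\lambda^2\|W\mathbf y\|^2\le2V_\lambda(\mathbf y)$ and $\sum_i(F_{\mathbf y}(x_i)-y_i)^2\le V_\lambda(\mathbf y)$.

Apply Lemma A.3 with $s=\sigma/\lambda\ge1/\lambda$. With probability at least $1-\delta$,

$$\mathbb E\,\psi_{2\tau}(F_{\mathbf y}(x)-y)\le\frac{12V_\lambda(\mathbf y)+4\log(1/\delta)}n+10\mu(\sigma/\lambda,\tau).$$

Combine this with Lemma A.5 through (1), and replace $(\tau,\delta)$ by $(\tau/5,\delta/3)$. This gives Theorem 4.1, and hence (11), for $\sigma\ge1$.

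Sections A.3 and A.4 use only (11) and linearity in the labels. In Section A.3 we now take $\sigma^2=\max\{1,2/J\}$, which also covers $p=0$. In Section A.4 we already have $\sigma\ge1$. ∎

## B Missing Proof in Section 5

*Proof of Theorem 5.1(i).* For $C_1$ large enough, the exponential term in Theorem 4.3 contributes at most $\alpha/2$. Since $V_\lambda(\mathbf y)\le\lambda^2B^2$, the other term is $O(\alpha n^*/n)$. This is at most $\alpha/2$ when $n\ge Cn^*$. ∎

*Proof of Theorem 5.1(ii).* We embed constructions of the type used by Ehrenfeucht et al. (1989) and Massart and Nédélec (2006) into the kernel (4). For probability measures $P,P'$ and an event $E$, we use

$$P(E)+P'(E^c)\ge\tfrac12e^{-\mathrm{KL}(P\|P')},\qquad\mathrm{KL}(P\|P')\ge P(E)\log\frac1{P'(E)}-\log2.\tag{12}$$

The first is the Bretagnolle–Huber inequality (see Tsybakov, 2009). The second follows from data processing.

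Let $m=\lfloor B^2/12\rfloor\ge B^2/24$ and $\rho=1/(2\pi)$. On the standard basis $e_1,\dots,e_d$, the kernel matrix is $\rho\mathbf 1\mathbf 1^\top+(1-\rho)I$. Up to an isometry of their span, the features are therefore $\sqrt\rho\,u_0+\sqrt{1-\rho}\,u_i$, where $u_0,\dots,u_d$ are orthonormal.

The labeling that is $-1$ on a set $N\subset[d]$ and $+1$ elsewhere is realized by

$$w=\frac{u_0}{\sqrt\rho}-\frac2{\sqrt{1-\rho}}\sum_{i\in N}u_i,$$

and also by the projection of $w$ onto the span of the features. If $|N|\le m$, then $\|w\|^2\le2\pi+5m\le B^2$. So every labeling with at most $m$ negative points is $B$-realizable. We use three families of such distributions.

**Unseen points.** Give each of $e_1,\dots,e_m$ mass $8\alpha/m$ and an independent uniform label. Put the remaining mass on $e_{m+1}$, with label $+1$. If $n\le m/(32\alpha)$, each of the first $m$ points is absent from the sample with probability at least $3/4$. The expected error on these points is then at least $3\alpha$. The assumed guarantee bounds it by $\alpha+8\alpha\delta\le2\alpha$, a contradiction. Hence $n=\Omega(B^2/\alpha)$.

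**One uncertain point.** Give $e_1$ mass $2\alpha$, and put the remaining mass on $e_2$, with label $+1$. Under each of the two labels of $e_1$, the algorithm must classify $e_1$ correctly with probability at least $1-\delta$. When $e_1$ is absent from the sample, the two cases are indistinguishable, so

$$2\delta\ge(1-2\alpha)^n\ge e^{-4\alpha n}.$$

For $p>0$, the divergence between the two sample distributions is $2\alpha nJ$, so (12) also gives $4\delta\ge e^{-2\alpha nJ}$. Since $\delta\le1/8$, we obtain $n=\Omega\big((1+1/J)\log(1/\delta)/\alpha\big)$.

**Hidden negative points.** This family is needed only for $p>0$. Let $M=\lfloor1/(2\alpha)\rfloor\ge500$. Take the uniform distribution on $mM\le d$ basis vectors, divided into $m$ blocks of size $M$. In each block $b$, independently choose a uniform point $\theta_b$ and label it $-1$. Label all other points $+1$.

Let $P$ be the joint law of $\theta$, the noisy sample and the output classifier. Define $P'$ in the same way, except that the sample is generated from the all-positive labeling. Then $\mathrm{KL}(P\|P')=nJ/M$.

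Let $E$ be the event that, in at least $m/2$ blocks $b$, the classifier labels exactly the point $\theta_b$ negative. Error at most $\alpha$ means at most $\alpha mM\le m/2$ misclassified points, so $P(E)\ge1-\delta\ge1/2$. Under $P'$ the classifier is independent of $\theta$, so $P'(E)\le2^mM^{-m/2}$. By (12),

$$\frac{nJ}M\ge\frac m4\log\frac M4-\log2\ge\frac m4\log\frac M{64}.$$

Hence $n=\Omega\big(B^2\log(1/\alpha)/(\alpha J)\big)$.

The three lower bounds cover all terms of $n^*$, so $n\ge c_0n^*$. ∎
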